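# The sharp exponential sample cost of weighted ℓ₁-minimization for sparse Legendre chaos expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Monte Carlo samples weighted ℓ₁-minimization needs before it can use a high-order interaction in a Legendre polynomial chaos (PC) expansion. For weights built from an *a priori* decay estimate we find an explicit threshold, sharp up to a factor $e^{o(q)}$ when the total order $q$ is large and the dimension is much larger. Below the threshold the interaction is absent from every minimizer, whatever the data. Above it, expansions with $e^{o(q)}$ terms are recovered. Without weights the threshold is $2^q$, whereas existing guarantees require $3^q$, and no weights fixed in advance improve on $2^q$ over the whole basis. For expansions of order $m\le q$ we find the best weight exponent, whose threshold is $((3q+m)/(q+m))^m$. For a fixed support, weights computed from the sample points lower the threshold to $(4/3)^m$.

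*Keywords:* Compressive sampling; Polynomial chaos; Weighted ℓ₁-minimization; Sample complexity; Uncertainty quantification

## 1. Introduction

When each run of a simulation is expensive, the cost of propagating uncertainty through it is essentially the number of runs. A common approach expands the quantity of interest $u(\boldsymbol\Xi)$ in orthonormal polynomials $\psi_\alpha$ of the $d$ random inputs, keeps the $P$ polynomials of total order at most $q$, and fits the coefficients $\boldsymbol c$ to $N<P$ random samples. If $\boldsymbol\Psi$ is the matrix of sampled basis functions and $\boldsymbol u$ the vector of sampled outputs, weighted ℓ₁-minimization solves

$$
\mathcal P^{(\boldsymbol W)}_{1,\epsilon}:\qquad \min_{\boldsymbol c}\|\boldsymbol{Wc}\|_1\quad\text{subject to}\quad\|\boldsymbol{\Psi c}-\boldsymbol u\|_2\le\epsilon,
\tag{1}
$$

where $\boldsymbol W=\operatorname{diag}(w_\alpha)$. Building on [2, 3], Peng, Hampton and Doostan [1] proposed $w_\alpha=(\bar c_\alpha+\epsilon_w)^{-p}$, with $\bar c_\alpha$ a prior estimate of $|c_\alpha|$. They leave open both the choice of $p$ and a conclusive comparison with unweighted minimization [1, Remarks 3.1 and 3.2].

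For Legendre polynomials and uniform samples, their analysis requires $N\gtrsim3^qs$, up to logarithms, to recover $s$ terms. The factor $3^q=\max_\alpha\|\psi_\alpha\|_\infty^2$ comes from the theory of bounded orthonormal systems [4, 5], and it survives later improvements of the logarithms [6, 7]. The weighted theory was developed in [8, 9, 10]. For general weights and a support $\mathcal C$, the best condition we know of is Adcock's [9, Theorem 2.1]. Up to logarithms it reads

$$
N\gtrsim\sum_{\alpha\in\mathcal C}\|\psi_\alpha\|_\infty^2+\max_{\beta\notin\mathcal C}\frac{\|\psi_\beta\|^2_\infty}{w_\beta^2}\sum_{\alpha\in\mathcal C}w_\alpha^2 .
\tag{2}
$$

This suggests taking $w_\alpha=\|\psi_\alpha\|_\infty$, and for any weights it charges at least $3^m$ for the single term $\Xi_1\cdots\Xi_m$. Experiments indicate that faster-growing weights need not help [10, 11]. Optimal weights have been identified for Gaussian matrices [12], but ranking weights for the Legendre matrix requires matching lower bounds.

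We therefore ask: *how many samples does (1) need before it can select the term $\Xi_1\cdots\Xi_m$ at all, and which $p$ makes this number smallest?* The answer is an explicit quantity $\Gamma$, and essentially the same number of samples suffices for sparse recovery. It can be exponentially smaller than (2), and it is not minimized by $w_\alpha=\|\psi_\alpha\|_\infty$.

That recovery can be cheaper than restricted isometry is known for other random matrices [13, 14]. Our lower bound uses the observation of Lecué and Mendelson [13, Theorem C] that spiky columns defeat ℓ₁-minimization, together with a quotient property in the sense of [15]. Our upper bound verifies an approximate-inverse condition of the kind introduced in [16]. The main work is to construct that inverse at exactly the cost given by the lower bound.

Section 2 fixes the setting. Section 3 proves the threshold and optimizes the weights. Section 4 treats arbitrary fixed weights and weights computed from the sample points.

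## 2. Problem Statement and Solution Approach

### 2.1. Legendre PC expansion

Let $\boldsymbol\Xi$ be uniform on $[-1,1]^d$, with $d\ge q$. Let $\psi_n$ be the orthonormal Legendre polynomial of degree $n$, so that $\psi_1(x)=\sqrt3x$ and $\|\psi_n\|_\infty=\psi_n(1)=\sqrt{2n+1}$. The basis consists of $\psi_\alpha=\prod_k\psi_{\alpha_k}(\Xi_k)$ with $|\alpha|=\sum_k\alpha_k\le q$, and $P=\binom{d+q}{q}$.

We write $\|\alpha\|_0$ for the number of nonzero entries, read $\beta\ge\alpha$ entrywise, and call $\alpha$ *multilinear* if $\alpha\in\{0,1\}^d$. We will use

$$
\|\psi_\alpha\|_\infty=3^{\lambda(\alpha)/2},\quad \lambda(\alpha):=\sum_k\log_3(2\alpha_k+1)\in\big[\|\alpha\|_0,|\alpha|\big],
\qquad
\mu(r):=\mathbb E|\psi_1|^r=\frac{3^{r/2}}{1+r}.
$$

The samples $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(N)}$ are independent copies of $\boldsymbol\Xi$. The column of $\boldsymbol\Psi$ indexed by $\alpha$ is $\boldsymbol\Psi_\alpha=(\psi_\alpha(\boldsymbol\xi^{(i)}))_{i\le N}$.

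### 2.2. Sparse PC expansion

For $1\le m\le q$, let $\Lambda_{m,b}$ be the set of $\alpha$ with $|\alpha|\le m$ and at most $b$ entries larger than one. Thus $\Lambda_{m,m}$ contains every index of order at most $m$. Asymptotic statements refer to the regime

$$
q\to\infty,\qquad d/q\to\infty,\qquad\log\log d=o(q),\qquad\log s=o(q),
\tag{3}
$$

in which $\log P=e^{o(q)}$. Other parameters may vary with $q$, except for a fixed but arbitrary $\eta>0$. *With high probability* (w.h.p.) means with probability tending to one.

A vector $\boldsymbol c$ is *recovered* if it is the unique solution of (1) for $\boldsymbol u=\boldsymbol{\Psi c}$ and $\epsilon=0$. We call $N_*$ the *threshold* for a class of vectors if w.h.p. all of them are recovered when $N\ge e^{\eta q}N_*$, and w.h.p. one of them is not when $N\le e^{-\eta q}N_*$.

By the null space criterion [1, Theorem 3.2], all vectors supported on $\mathcal C$ are recovered if

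$$
\|\boldsymbol{Wh}_{\mathcal C}\|_1<\tfrac12\|\boldsymbol{Wh}\|_1\quad\text{for all nonzero }\boldsymbol h\in\ker\boldsymbol\Psi .
\tag{4}
$$

To prove failure, put $\|\boldsymbol v\|_*=\inf\{\|\boldsymbol{Wz}\|_1:\boldsymbol{\Psi z}=\boldsymbol v\}$ and call $\alpha$ *excluded* if $\|\boldsymbol\Psi_\alpha\|_*<w_\alpha$. In that case every solution of (1), for every $\boldsymbol u$ and $\epsilon$, has $c_\alpha=0$. Otherwise, replacing $c_\alpha\boldsymbol e_\alpha$ by $c_\alpha\boldsymbol z$, where $\boldsymbol{\Psi z}=\boldsymbol\Psi_\alpha$ and $\|\boldsymbol{Wz}\|_1<w_\alpha$, would lower the objective without changing the residual.

## 3. Weighted ℓ₁-minimization

### 3.1. Setting weights $w_\alpha$

For $\sigma>0$, consider the *geometric* decay estimate $\bar c_\alpha=3^{-\sigma|\alpha|/2}$ and the *algebraic* estimate $\bar c_\alpha=\prod_k(2\alpha_k+1)^{-\sigma/2}$. For $p,\epsilon_w\ge0$, normalize the weights of [1] as

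$$
w_\alpha=\Big(\frac{1+\epsilon_w}{\bar c_\alpha+\epsilon_w}\Big)^p,
\qquad\text{and set}\qquad
\omega(k)=\Big(\frac{1+\epsilon_w}{3^{-\sigma k/2}+\epsilon_w}\Big)^p,\quad k\in[0,q].
\tag{5}
$$

Then $w_\alpha$ equals $\omega(|\alpha|)$ or $\omega(\lambda(\alpha))$, respectively. We write $\theta=\sigma p$ and assume that $\theta$ stays bounded. Taking $p=0$ gives unweighted minimization, and the undamped algebraic weights are $w_\alpha=\|\psi_\alpha\|_\infty^\theta$.

The function $\log\omega$ is concave and nondecreasing, with $\omega(0)=1$ and $\omega(k)\le3^{\theta k/2}$. In particular $3^{k/2}/\omega(k)$ is log-convex, so

$$
K:=\max_\beta\frac{\|\psi_\beta\|_\infty}{w_\beta}=\max\Big\{1,\frac{3^{q/2}}{\omega(q)}\Big\}\ge\frac{3^{m/2}}{\omega(m)} .
\tag{6}
$$

The threshold will be

$$
\Gamma=\max_{1\le r\le2}\ \frac{\omega(m)^rK^{2-r}}{\mu(r)^m}.
\tag{7}
$$

Define $\tau$ by $e^{m\tau}=3^{m/2}K/\omega(m)$. The expression being maximized is $K^2((1+r)e^{-r\tau})^m$. Its maximizer is $r=1/t_*-1$, where $t_*$ is the point of $[1/3,1/2]$ nearest to $\tau$. Hence

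$$
\Gamma=\begin{cases}
(2/\sqrt3)^m\,\omega(m)K,&\tau\ge1/2,\\
(e^{\tau-1}/\tau)^mK^2,&1/3\le\tau\le1/2,\\
\omega(m)^2,&\tau\le1/3.
\end{cases}
\tag{8}
$$

### 3.2. Failure below the threshold

Other columns can imitate a given column in two ways. Low-order columns reproduce any vector at about its Euclidean norm, and top-order columns reproduce a coordinate vector at a cost of about $3^{-q/2}$.

Let $D=\lfloor d/q\rfloor$ and $\ell=\lceil q/\sqrt{\log D}\rceil$, so that $\ell=o(q)$ and $(\ell\log D)/q\to\infty$. Fix $q$ disjoint blocks of $D$ variables. Let $\mathcal B$ be the set of multilinear indices that use exactly one variable from each of the first $\ell$ blocks and no others. Let $\gamma_i$ be the multilinear index that picks, in each remaining block, the variable with the largest $|\xi^{(i)}_k|$. It depends only on $\boldsymbol\xi^{(i)}$.

**Lemma 3.1.** *Suppose $\log N=O(q)$. There is a deterministic $Q=e^{o(q)}$ such that w.h.p.:*

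*(a) every $\boldsymbol v\in\mathbb R^N$ equals $\boldsymbol{\Psi z}$ for some $\boldsymbol z$ supported on $\mathcal B$ with $\|\boldsymbol z\|_1\le Q\|\boldsymbol v\|_2$;*

*(b) every coordinate vector $\boldsymbol e_i\in\mathbb R^N$ equals $\boldsymbol{\Psi z}$ for some $\boldsymbol z$ supported on $\mathcal B+\gamma_i$ with $\|\boldsymbol z\|_1\le Q3^{-q/2}$.*

*Proof.* The matrix $\boldsymbol G=D^{-\ell}\sum_{\beta\in\mathcal B}\boldsymbol\Psi_\beta\boldsymbol\Psi_\beta^T$ has entries

$$
G_{ii'}=\prod_{l=1}^\ell\Big(\frac3D\sum_{k\in\text{block }l}\xi_k^{(i)}\xi_k^{(i')}\Big).
$$

The arithmetic–geometric mean inequality and $\mathbb E|\Xi_1|^{-1/2}=2$ give $\mathbb EG_{ii}^{-D/4}\le2^{\ell D}$. So all $G_{ii}\ge e^{-4\ell}$, except with probability at most $N(2/e)^{\ell D}\to0$. For $i\ne i'$ we have $\mathbb EG_{ii'}^2=D^{-\ell}$. So the off-diagonal part has Frobenius norm at most $e^{-4\ell}/2$, except with probability at most $4N^2(e^8/D)^\ell\to0$. Thus w.h.p. $\boldsymbol G\succeq\frac12e^{-4\ell}\boldsymbol I$.

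Set $z_\beta=D^{-\ell}\boldsymbol\Psi_\beta^T\boldsymbol G^{-1}\boldsymbol v$ for $\beta\in\mathcal B$. Then $\boldsymbol{\Psi z}=\boldsymbol v$, and Cauchy–Schwarz gives

$$
\|\boldsymbol z\|_1\le(\boldsymbol v^T\boldsymbol G^{-1}\boldsymbol v)^{1/2}\le\sqrt2e^{2\ell}\|\boldsymbol v\|_2 .
$$

The maximum $M$ of $|\Xi_k|$ over a block satisfies $\mathbb EM^{-D/2}=2$. Therefore, except with probability at most $N2^qe^{-q\sqrt D/2}\to0$,

$$
|\psi_{\gamma_i}(\boldsymbol\xi^{(i)})|\ge3^{(q-\ell)/2}e^{-q/\sqrt D}\quad\text{for all }i.
\tag{9}
$$

Write $\boldsymbol e_i=\sum_{\beta\in\mathcal B}z_\beta\boldsymbol\Psi_\beta$ as above and multiply entrywise by $\boldsymbol\Psi_{\gamma_i}$. This gives $\psi_{\gamma_i}(\boldsymbol\xi^{(i)})\boldsymbol e_i=\sum_\beta z_\beta\boldsymbol\Psi_{\beta+\gamma_i}$. Both claims follow with $Q=\sqrt2\,3^{\ell/2}e^{2\ell+q/\sqrt D}$. ∎

**Theorem 3.1.** *Use the weights (5), and let $\alpha$ be a given multilinear index of order $m$. If $N\le e^{-\eta q}\Gamma$, then w.h.p. $\alpha$ is excluded.*

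*Proof.* Since $\log\Gamma=O(q)$, Lemma 3.1 applies. With $Q'=Q\omega(\ell)=e^{o(q)}$, it gives

$$
\|\boldsymbol v\|_*\le Q'\min\{\|\boldsymbol v\|_2,\ \|\boldsymbol v\|_1/K\}\quad\text{for all }\boldsymbol v .
$$

The second bound follows from (b) if $K>1$ and from (a) if $K=1$.

Let $r$ attain the maximum in (7) and put $S=\|\boldsymbol\Psi_\alpha\|_r^r/(\omega(m)^rK^{2-r})$. Then $\mathbb ES=N/\Gamma$, so w.h.p. $S\le e^{-\eta q/2}$. Split $\boldsymbol\Psi_\alpha=\boldsymbol v'+\boldsymbol v''$, where $\boldsymbol v'$ holds the entries of modulus at most $T=\omega(m)/K$. Then

$$
\|\boldsymbol v'\|_2^2\le T^{2-r}\|\boldsymbol\Psi_\alpha\|_r^r=\omega(m)^2S,
\qquad
\|\boldsymbol v''\|_1\le T^{1-r}\|\boldsymbol\Psi_\alpha\|_r^r=K\omega(m)S .
$$

Hence $\|\boldsymbol\Psi_\alpha\|_*\le Q'(\sqrt S+S)\,w_\alpha<w_\alpha$ for large $q$. ∎

No sparsity is assumed here, so the theorem applies to samples of any quantity of interest.

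### 3.3. Recovery above the threshold

We construct test functions $g_\alpha$ that are nearly biorthogonal to the basis and much flatter than $\psi_\alpha$. Put $\varrho=\sqrt{21}/5$ and $\chi_n=\operatorname{sgn}U_n$, where $U_n$ is the Chebyshev polynomial of the second kind.

**Lemma 3.2.** *Let $1\le r\le2$.*

*(a) For $j\ge1$, $\ \mathbb E[|\psi_1|^r\psi_j^2]\le\frac{3(1+r)}{3+r}\mu(r)$.*

*(b) If $j$ is odd and $\operatorname{Re}\zeta=r-1$, then $|\mathbb E[\operatorname{sgn}(\psi_1)|\psi_1|^\zeta\psi_j]|$ is at most $\mu(r)$, and at most $\varrho\mu(r)$ when $j\ge3$.*

*(c) The number $a_n=\mathbb E[\chi_n\psi_n]$ satisfies $a_n\ge\sqrt{2/\pi}$ and $a_2^2=45/64$. Moreover $\mathbb E[\chi_n\psi_j]=0$ for $j<n$, and $|\mathbb E[\chi_n\psi_j]|\le\varrho a_n$ for $j>n$.*

*Proof.* (a) The claim is that $\mathbb E[|\Xi_1|^r\psi_j^2]\le3/(3+r)$, with equality for $j=1$. For $j\ge2$ the three-term recurrence gives

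$$
\mathbb E[\Xi_1^2\psi_j^2]=\frac12+\frac1{2(2j-1)(2j+3)}\le\frac{11}{21}<\frac9{16}.
$$

The inequalities of Jensen and Bernoulli then give $\mathbb E[|\Xi_1|^r\psi_j^2]\le(3/4)^r\le3/(3+r)$.

(b) We have

$$
\int_0^1x^\zeta\frac{\psi_j(x)}{\sqrt{2j+1}}\,dx=\frac{(\zeta-1)(\zeta-3)\cdots(\zeta-j+2)}{(\zeta+2)(\zeta+4)\cdots(\zeta+j+1)} .
$$

Indeed, the left side is rational with the indicated denominator, vanishes at $1,3,\dots,j-2$ by orthogonality, and is asymptotic to $1/\zeta$. Since $|\zeta-l|\le|\zeta+l+1|$, the fraction has modulus at most $1/(r+j)$. The expectation in (b) therefore has modulus at most

$$
\mu(r)\sqrt{\frac{2j+1}3}\,\frac{1+r}{j+r}\le\mu(r)\frac{\sqrt{3(2j+1)}}{j+2}.
$$

The last fraction decreases in $j$. It equals $1$ at $j=1$ and $\varrho$ at $j=3$.

(c) We use the classical facts that $\chi_n$ is orthogonal to all polynomials of degree below $n$ and that $\mathbb E|U_n|=1$. Both follow by substituting $x=\cos\varphi$ and expanding $\operatorname{sgn}\sin((n+1)\varphi)$ in a sine series. Comparing the leading coefficients of $\psi_n$ and $U_n$ gives $a_n=\sqrt{2n+1}\binom{2n}n4^{-n}$. By Wallis' product, $a_n^2$ decreases to $2/\pi$. For $j>n$, Bessel's inequality gives $|\mathbb E[\chi_n\psi_j]|/a_n\le\sqrt{\pi/2-1}<\varrho$. ∎

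To each $t\in[1/3,1/2]$ associate $r=1/t-1$ and

$$
x_t=\frac{(\sqrt3e^{-t})^{r-1}}{\mu(r)}=\frac{e^{2t-1}}{\sqrt3\,t}\ge\frac2{\sqrt3},
\qquad
y_t=\frac{(\sqrt3e^{-t})^{r-2}}{\mu(r)}=\frac{e^{3t-1}}{3t}\ge1 .
$$

Also put

$$
L=\lceil12\log(40s\sqrt m)\rceil,\qquad B=5\sqrt m\,(e+3em/L)^L .
\tag{10}
$$

In the regime (3) we have $L=o(q)$, and hence $B=e^{o(q)}$.

**Lemma 3.3.** *Let $t\in[1/3,1/2]$ and $|\alpha|\le m$, and let $n_1$ be the number of entries of $\alpha$ equal to one. There is a function $g_\alpha$ such that, for all $\beta$:*

*(i) $|\mathbb E[g_\alpha\psi_\beta]-\delta_{\alpha\beta}|\le\frac1{8s}\mathbf 1\{\beta\ge\alpha\}$;*

*(ii) $\|g_\alpha\|_\infty\le Bx_t^m$;*

*(iii) $\mathbb E[g_\alpha^2\psi_\beta^2]\le B^2w_\beta^2\,y_t^{n_1}\prod_{k:\alpha_k\ge2}a_{\alpha_k}^{-2}$, provided the weights are entrywise nondecreasing and*

$$
w_\beta^2\ge\Big(\frac3{1+2t}\Big)^{\min\{\|\beta\|_0,\,m\}}\quad\text{for all }\beta .
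\tag{11}
$$

*Proof. Step 1: a flat test function.* Let $I=\{k:\alpha_k=1\}$ and $\psi_I=\prod_{k\in I}\psi_1(\Xi_k)$. Define

$$
T=(\sqrt3e^{-t})^{n_1},\quad V=\log\frac{|\psi_I|}T,\quad f=\operatorname{sgn}(\psi_I)|\psi_I|^{r-1}e^{-|V|},\quad Z=\mathbb E[f\psi_I].
$$

Since $1\le r\le2$, we have $|f|\le T^{r-1}$ and $f^2\le T^{r-2}|\psi_I|^r$. We claim that

$$
Z\ge\frac{\mu(r)^{n_1}}{5\sqrt m}.
\tag{12}
$$

If $n_1=0$, then $f=Z=1$. Otherwise, under the probability density $|\psi_I|^r/\mu(r)^{n_1}$, the variables $-\log|\Xi_k|$, $k\in I$, are independent exponentials with mean $t$. Thus $V=t(n_1-Y)$, where $Y$ is Gamma distributed with shape $n_1$ and scale one. On $[n_1-1,n_1]$ the density of $Y$ is at least $n_1^{n_1}e^{-n_1}/n_1!\ge1/(e\sqrt{n_1})$, and $e^{-|V|}\ge e^{-1/2}$. This proves (12).

Set

$$
g=\frac fZ\prod_{k:\alpha_k\ge2}\frac{\chi_{\alpha_k}(\Xi_k)}{a_{\alpha_k}},
$$

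so that $\mathbb E[g\psi_\alpha]=1$. For $n\ge2$ we have $1/a_n\le\sqrt{\pi/2}<4/3\le x_t^n$. Hence $g$ satisfies (ii) with $5\sqrt m$ in place of $B$. The same is true of (iii), by the bound on $f^2$, Lemma 3.2(a), and the identity $3(1+r)/(3+r)=3/(1+2t)$.

*Step 2: its correlations.* By parity and Lemma 3.2(c), $\mathbb E[g\psi_\beta]=0$ unless $\beta\ge\alpha$, the two indices have the same support, and $\beta_k$ is odd for $k\in I$. For such $\beta$, use the representation

$$
f=\int_{\mathbb R}\operatorname{sgn}(\psi_I)|\psi_I|^{r-1+\mathrm iy}\,T^{-\mathrm iy}\,\frac{dy}{\pi(1+y^2)} .
$$

This is an average of product functions, so Lemma 3.2(b),(c) and (12) give

$$
|\mathbb E[g\psi_\beta]|\le5\sqrt m\,\varrho^{\nu},\qquad \nu=\#\{k\in\operatorname{supp}\alpha:\beta_k\ne\alpha_k\}.
\tag{13}
$$

*Step 3: removing the near neighbors.* We suppress small $\nu\ge1$ by a binomially smoothed inclusion–exclusion, a device borrowed from [17, 18]. Let $\mathbb E_k$ denote integration in $\Xi_k$, and let $\Pi_kh=\psi_{\alpha_k}(\Xi_k)\,\mathbb E_k[h\psi_{\alpha_k}(\Xi_k)]$. Let $X$ be binomial with $L$ trials and success probability $1-\varrho^2$. Define

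$$
g_\alpha=\mathcal Fg,\qquad\mathcal F=\sum_{J\subseteq\operatorname{supp}\alpha}(-1)^{|J|}\,\mathbb P(X>|J|)\prod_{k\in J}(\mathrm{Id}-\Pi_k).
$$

The operator $\mathcal F$ is self-adjoint, and $\mathcal F\psi_\beta=\phi(\nu)\psi_\beta$ with $\phi(\nu)=\sum_l(-1)^l\binom\nu l\mathbb P(X>l)$. The identities $\sum_\nu\binom\nu lz^\nu=z^l/(1-z)^{l+1}$ and $\sum_l\mathbb P(X>l)v^l=(1-\mathbb Ev^X)/(1-v)$ give

$$
\sum_{\nu\ge0}\phi(\nu)z^\nu=1-\Big(\frac{\varrho^2-z}{1-z}\Big)^L,\qquad|z|<1 .
$$

On $|z|=\varrho$ the fraction has modulus $\varrho$. Cauchy's estimate yields $|\phi(\nu)-\delta_{\nu0}|\varrho^\nu\le\varrho^L$. Since $12\log(1/\varrho)>1$, we have $\varrho^L\le1/(40s\sqrt m)$. Together with (13), this proves (i).

Finally, $|\Pi_kh|^2\le(2\alpha_k+1)\mathbb E_kh^2$ pointwise. If $\beta'$ is $\beta$ with its $k$th entry set to zero, it follows that $\mathbb E[(\Pi_kh)^2\psi_\beta^2]\le(2\alpha_k+1)\mathbb E[h^2\psi_{\beta'}^2]$, and $w_{\beta'}\le w_\beta$. So $\mathrm{Id}-\Pi_k$ has norm at most $1+\sqrt{2\alpha_k+1}\le3\alpha_k$, both for $\|h\|_\infty$ and for the norm $\max_\beta\|h\psi_\beta\|_{L^2}/w_\beta$. With $v=L/(L+3m)$, both norms of $\mathcal F$ are at most

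$$
\sum_{l<L}\frac{(3m)^l}{l!}\le v^{-L}e^{3mv}\le(e+3em/L)^L .
$$

Step 1 now gives (ii) and (iii). ∎

The next theorem is nonasymptotic.

**Theorem 3.2.** *Use the weights (5). Let $\Gamma'=(\pi/2)^b\,\Gamma$ and $N_0=192s^2B^2\Gamma'$. With probability at least $1-3P^2e^{-N/N_0}$, the following holds for all $\mathcal C\subseteq\Lambda_{m,b}$ with $|\mathcal C|\le s$. Whenever $\|\boldsymbol{\Psi c}-\boldsymbol u\|_2\le\epsilon$, every solution $\hat{\boldsymbol c}$ of (1) satisfies*

$$
\|\boldsymbol W(\hat{\boldsymbol c}-\boldsymbol c)\|_1\le4\|\boldsymbol{Wc}_{\mathcal C^c}\|_1+\sqrt{N_0/N}\,\epsilon .
\tag{14}
$$

*One may take $\Gamma'=\Gamma$, for every $b$, in each of these cases:*

*(a) $K=1$;*

*(b) $\omega(m)^2<(3/2)^m$;*

*(c) the decay estimate is algebraic and $\epsilon_w=0$.*

*Proof.* We first find, for each $\alpha\in\Lambda_{m,b}$, a function satisfying Lemma 3.3(i) and

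$$
w_\alpha K\|g_\alpha\|_\infty\le B\Gamma,\qquad w_\alpha^2\,\mathbb E[g_\alpha^2\psi_\beta^2]\le B^2\Gamma'w_\beta^2\quad\text{for all }\beta.
\tag{15}
$$

In case (a), $\Gamma=\omega(m)^2$ and $g_\alpha=\psi_\alpha$ works. Otherwise apply Lemma 3.3 with $t=t_*$. By the definitions of $\tau$ and $t_*$,

$$
\frac{\omega(m)Kx_t^m}\Gamma=e^{m(\tau-t)(r-1)}\le1,\qquad\frac{\omega(m)^2y_t^m}\Gamma=e^{m(\tau-t)(r-2)}\le1 .
\tag{16}
$$

As $w_\alpha\le\omega(m)$, the first half of (15) follows. For the second, note that (6) gives $\omega(m)^{2/m}\ge3e^{-\tau}$.

In case (b) this forces $\tau>\log2$, so $t=1/2$, and $\Gamma\ge2^m$ by (6) and (8). Lemma 3.3(ii) then gives $w_\alpha^2\mathbb E[g_\alpha^2\psi_\beta^2]\le B^2(3/2)^m(4/3)^m\le B^2\Gamma$.

Outside case (b), we have $\omega(m)^{2/m}\ge3/(1+2t)$. This is immediate if $t=1/2$. If $t<1/2$, then $\tau\le t$, so $\omega(m)^{2/m}\ge3e^{-t}\ge3/(1+2t)$. Concavity of $\log\omega$ now implies (11). Lemma 3.3(iii) and (16) give (15) with $\Gamma'=(\pi/2)^b\Gamma$.

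To remove $(\pi/2)^b$ when (c) holds and (b) does not, it suffices to check that

$$
\theta\log\frac{3^n}{2n+1}+n\log y_t\ge\log a_n^{-2}\qquad(n\ge2).
\tag{17}
$$

Indeed, (17) gives $w_\alpha^2y_t^{n_1}\prod_{k:\alpha_k\ge2} a_{\alpha_k}^{-2}\le(3^\theta y_t)^{|\alpha|}\le\Gamma$. Here $3^\theta=\omega(m)^{2/m}\ge3/2$, so $\theta>0.36$. For $n\ge3$, (17) follows from $0.36\log(27/7)>\log(\pi/2)$. For $n=2$, use that $y_t$ increases in $t$ and that $\theta\ge1-t/\log3$ when $t<1/2$:

| range of $t$ | lower bound on $\theta$ | lower bound on $2\log y_t$ |
|---|---|---|
| $t\le0.42$ | $0.61$ | $0$ |
| $0.42<t<1/2$ | $0.54$ | $0.05$ |
| $t=1/2$ | $0.36$ | $0.18$ |

Since $\log(9/5)>0.58$, the left side of (17) exceeds $0.353>\log(64/45)$ in each row. This completes the proof of (15).

Now let $M_{\alpha\beta}=\frac1N\sum_ig_\alpha(\boldsymbol\xi^{(i)})\psi_\beta(\boldsymbol\xi^{(i)})$. By (15), the variable $w_\alpha g_\alpha\psi_\beta/w_\beta$ is bounded by $B\Gamma$ and has second moment at most $B^2\Gamma'$. By Bernstein's inequality, its sample mean is within $1/(8s)$ of its expectation, except with probability at most $2e^{-N/N_0}$. Similarly, $w_\alpha^2g_\alpha^2\le(B\Gamma')^2$ has mean at most $B^2\Gamma'$. By Chernoff's bound, its sample mean exceeds $2B^2\Gamma'$ with probability at most $e^{-N/(3\Gamma')}$.

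Take a union bound, and use Lemma 3.3(i) together with $w_\beta\ge w_\alpha$ for $\beta\ge\alpha$. With the stated probability, for all $\alpha\in\Lambda_{m,b}$ and all $\beta$,

$$
w_\alpha|M_{\alpha\beta}-\delta_{\alpha\beta}|\le\frac{w_\beta}{4s},\qquad\frac{w_\alpha^2}N\sum_ig_\alpha(\boldsymbol\xi^{(i)})^2\le2B^2\Gamma' .
$$

For every $\boldsymbol h$ we have $\sum_\beta M_{\alpha\beta}h_\beta=\frac1N\sum_ig_\alpha(\boldsymbol\xi^{(i)})(\boldsymbol{\Psi h})_i$. Applying Cauchy–Schwarz and summing over $\alpha\in\mathcal C$ gives

$$
\|\boldsymbol{Wh}_{\mathcal C}\|_1\le\tfrac14\|\boldsymbol{Wh}\|_1+sB\sqrt{2\Gamma'/N}\,\|\boldsymbol{\Psi h}\|_2 .
$$

For $\boldsymbol h=\hat{\boldsymbol c}-\boldsymbol c$, feasibility gives $\|\boldsymbol{\Psi h}\|_2\le2\epsilon$, and minimality gives $\|\boldsymbol{Wh}\|_1\le2\|\boldsymbol{Wh}_{\mathcal C}\|_1+2\|\boldsymbol{Wc}_{\mathcal C^c}\|_1$. These three inequalities imply (14). ∎

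**Corollary 3.1.** *In the regime (3), the threshold for $s$-sparse vectors supported in $\Lambda_{m,b}$ is $\Gamma$ whenever $b=o(q)$. In cases (a)–(c) of Theorem 3.2, $\Gamma$ is the threshold for all $s$-sparse expansions of order at most $m$.*

*Proof.* Combine Theorems 3.1 and 3.2, noting that $N_0\log P=e^{o(q)}\Gamma$. ∎

The restriction $b=o(q)$ can be met while discarding only a vanishing fraction of the indices. A uniformly random index of order at most $m$ has on average $d\binom{d+m-2}{d}/\binom{d+m}d\le m^2/d=o(q)$ entries larger than one.

**Remark 3.1 (Anisotropic decay).** Let $w_\alpha=\prod_k\rho_k^{\alpha_k}$ with $3/\sqrt5\le\rho_k\le C$, and suppose the smallest $\rho_k$ is shared by $d'$ variables, where $d'/q\to\infty$. Then $K=\max\{1,\sqrt3/\min_k\rho_k\}^q$. For multilinear $\alpha\ne0$, define $\Gamma_\alpha$ by (7), with $m=|\alpha|$ and $w_\alpha$ in place of $\omega(m)$. Applying Lemma 3.1 to those $d'$ variables proves Theorem 3.1 with $\Gamma_\alpha$. Condition (11) holds for all $t$, so $t$ can be chosen separately for each $\alpha$ in (16). The threshold for $s$-sparse vectors supported in a given family of such indices is therefore $\max_\alpha\Gamma_\alpha$.

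### 3.4. Choosing $p$ and $\epsilon_w$

**Theorem 3.3.** *For all $p,\epsilon_w\ge0$,*

$$
\Gamma\ge\Big(\frac{3q+m}{q+m}\Big)^m,
$$

*and equality holds for*

$$
\epsilon_w=0,\qquad p=p_*:=\frac1\sigma\Big(1-\frac{2m}{(3q+m)\log3}\Big).
$$

*Proof.* Take $r=2q/(q+m)$ in (7), so that $(2-r)q=rm$. Concavity of $\log\omega$ gives $K\ge3^{q/2}\omega(m)^{-q/m}$. Hence $\omega(m)^rK^{2-r}\ge3^{rm/2}$ and $\Gamma\ge(1+r)^m$, which is the stated bound. For the given parameters the bound on $K$ is an equality. Also $\tau=(q+m)/(3q+m)=1/(1+r)$, so this $r$ is the maximizer. ∎

The optimal growth rate $\sigma p_*$ depends only on $m/q$. A faster-decaying prior thus calls for a smaller $p$. Once $\sigma p\ge1$ and $\epsilon_w=0$, formula (8) gives $\Gamma=3^{\sigma pm}$. In particular, the undamped choice $p=1$ with $\sigma\ge1$ excludes a multilinear term of anticipated size $\bar c_\alpha$ until $N$ reaches $\bar c_\alpha^{-2}$, up to a factor $e^{o(q)}$.

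## 4. Examples

### 4.1. Case I: Weights fixed before sampling

For $p=0$, formula (8) gives

$$
\Gamma=2^m\,3^{(q-m)/2}.
$$

So unweighted minimization recovers all $s$-sparse vectors at the threshold $2^q$. Restricted isometry of $\boldsymbol\Psi/\sqrt N$ cannot give this result: by (9), when $\log N=O(q)$, w.h.p. some column of that matrix has squared norm at least $3^qe^{-o(q)}/N$.

When the basis is larger than necessary, weights give an exponential gain. The table shows the $m$th root of the sample size for $q=2m$ and $\epsilon_w=0$.

| weights | sufficient by (2) | threshold |
|---|---|---|
| $p=0$ | $9$ | $2\sqrt3\approx3.46$ |
| $\sigma p=1$ | $3$ | $3$ |
| $\sigma p=\sigma p_*\approx0.74$ | $3e^{2/7}\approx3.99$ | $7/3$ |

When $m=q$, no fixed weights give an exponential gain, whether or not they have the form (5).

**Theorem 4.1.** *For arbitrary deterministic positive weights, there is an index $\alpha$ that is w.h.p. excluded whenever $N\le e^{-\eta q}2^q$.*

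*Proof.* Let $\alpha$ have the largest weight among the multilinear indices of order $q$. Lemma 3.1(b) gives $\|\boldsymbol\Psi_\alpha\|_*\le w_\alpha Q3^{-q/2}\|\boldsymbol\Psi_\alpha\|_1$. Since $3^{-q/2}\mathbb E\|\boldsymbol\Psi_\alpha\|_1=N2^{-q}$, Markov's inequality finishes the proof. ∎

**Remark 4.1 (Explicit constants).** For $p=0$ and multilinear supports, the large factor $B$ is unnecessary. Take $g_\alpha=(2/\sqrt3)^{|\alpha|}\operatorname{sgn}\psi_\alpha$. By parity, each $\psi_\beta$ correlates with at most one $g_\alpha$. If $\beta\ne\alpha$, Bessel's inequality in each coordinate bounds this correlation by $1/\sqrt3$. Suppose that

$$
N\ge3\big(7s\,2^m3^{(q-m)/2}+50s^2(4/3)^m\big)\log P .
$$

By Bernstein's inequality, with probability at least $1-2/P$, all $M_{\alpha\beta}$ are within $1/(5s)$ of their means. Then $\|\boldsymbol h_{\mathcal C}\|_1\le\frac1{\sqrt3}\|\boldsymbol h_{\mathcal C^c}\|_1+\frac15\|\boldsymbol h\|_1$ on $\ker\boldsymbol\Psi$. This implies (4) for all $\mathcal C\subseteq\Lambda_{m,0}$ with $|\mathcal C|\le s$.

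### 4.2. Case II: Weights computed from the sample points

The columns responsible for Theorem 4.1 depend on the sample, but they can be detected without evaluating $u$. Consider

$$
\hat w_\beta=\big(1+\|\boldsymbol\Psi_\beta\|_2^2/N\big)^{1/2}.
\tag{18}
$$

Apart from the added constant, these are the column-norm weights of Doostan and Owhadi [2]. Related data-driven penalties are analyzed by self-normalization in [19], and limitations of column normalization are shown in [20].

**Theorem 4.2.** *Use the weights (18) in the regime (3).*

*(a) Let $\mathcal C$ be a given set of at most $s$ indices of order at most $m$. If $N\ge e^{\eta q}(4/3)^m$, then w.h.p. every vector supported on $\mathcal C$ is recovered.*

*(b) If $N\le e^{-\eta q}(4/3)^m$, then w.h.p. a given multilinear index $\alpha$ of order $m$ is excluded.*

*Proof.* (a) Apply Lemma 3.3(i),(ii) with $t=1/2$ and with $qs$ in place of $s$. Then $\|g_\alpha\|_\infty\le H=e^{o(q)}(2/\sqrt3)^m$. Define $M_{\alpha\beta}$ as before.

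As in [21], use the inequality $e^{v-v^2/2}\le1+v+v^2/2$, valid for all real $v$. For $X=g_\alpha\psi_\beta$ and $\vartheta>0$, it gives

$$
\mathbb E\exp\big(\pm\vartheta(X-\mathbb EX)-\tfrac12\vartheta^2(X^2+\mathbb EX^2)\big)\le1 .
$$

By independence and Markov's inequality, except with probability at most $2e^{-\kappa}$,

$$
|M_{\alpha\beta}-\mathbb EX|\le\tfrac12\vartheta H^2\hat w_\beta^2+\frac\kappa{\vartheta N}.
$$

Take $\kappa=q+\log(2(q+1)P^2)$, and a union bound over $\alpha$, $\beta$ and $\vartheta=2^{-k}H^{-1}\sqrt{\kappa/N}$ for $0\le k\le q$. Since $1\le\hat w_\beta\le2^q$, we may choose $k$ with $2^k\le\hat w_\beta<2^{k+1}$. Thus w.h.p.

$$
|M_{\alpha\beta}-\delta_{\alpha\beta}|\le\frac1{8qs}+2H\hat w_\beta\sqrt{\kappa/N}\le\frac{\hat w_\beta}{4qs}\qquad\text{for all }\alpha\in\mathcal C\text{ and all }\beta .
$$

For $\boldsymbol h\in\ker\boldsymbol\Psi$ and $\alpha\in\mathcal C$, this gives $|h_\alpha|\le\|\hat{\boldsymbol W}\boldsymbol h\|_1/(4qs)$. Since $\mathbb E\hat w_\alpha\le\sqrt2$, w.h.p. $\sum_{\alpha\in\mathcal C}\hat w_\alpha\le qs$. Hence (4) holds.

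(b) For $\beta\in\mathcal B$ we have $\hat w_{\beta+\gamma_i}\le3^{\ell/2}\hat w_{\gamma_i}$. By Lemma 3.1(b), w.h.p.

$$
\|\boldsymbol\Psi_\alpha\|_*\le Q\,3^{(\ell-q)/2}\sum_i|\psi_\alpha(\boldsymbol\xi^{(i)})|\,\hat w_{\gamma_i}.
$$

The index $\gamma_i$ is independent of the other samples, so $\mathbb E[\hat w_{\gamma_i}^2\mid\boldsymbol\xi^{(i)}]\le2+3^q/N\le3^{q+1}/N$. The right side of the display therefore has expectation at most $Q3^{(\ell+1)/2}(N(3/4)^m)^{1/2}\to0$. Since $\hat w_\alpha\ge1$, the index $\alpha$ is w.h.p. excluded. ∎

## 5. Conclusion

In the regime (3), the exponential sample cost of weighted ℓ₁-minimization is given by (7), which involves the moments of order between one and two of the basis functions. This answers the two questions left open in [1] for the decay models (5). The optimal exponent is $p_*$, and weighting gives an exponential gain exactly when $q-m$ is proportional to $q$. Over the whole basis, the factor $3^q$ can be replaced by $2^q$ but by no smaller exponential for fixed weights. The sample-dependent weights (18) reach $(4/3)^q$ for each given support.

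These results concern exponential rates, and we report no experiments at small $q$. The recovery bounds are shown to be sharp only for $s=e^{o(q)}$. This omits downward closed supports containing a multilinear index of order proportional to $q$, although Theorem 3.1 still applies to them. Outside cases (a)–(c) of Theorem 3.2, our bounds differ by the factor $(\pi/2)^b$, which matters when $b$ is proportional to $q$. We do not know whether that factor is necessary.

## References

[1] J. Peng, J. Hampton, A. Doostan, A weighted ℓ₁-minimization approach for sparse polynomial chaos expansions, J. Comput. Phys. 267 (2014); arXiv:1308.0624.

[2] A. Doostan, H. Owhadi, A non-adapted sparse approximation of PDEs with stochastic inputs, J. Comput. Phys. 230 (2011).

[3] E. Candès, M. Wakin, S. Boyd, Enhancing sparsity by reweighted ℓ₁ minimization, J. Fourier Anal. Appl. 14 (2008).

[4] H. Rauhut, R. Ward, Sparse Legendre expansions via ℓ₁-minimization, J. Approx. Theory 164 (2012).

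[5] L. Yan, L. Guo, D. Xiu, Stochastic collocation algorithms using ℓ₁-minimization, Int. J. Uncertain. Quantif. 2 (2012).

[6] J. Hampton, A. Doostan, Compressive sampling of polynomial chaos expansions: convergence analysis and sampling strategies, J. Comput. Phys. 280 (2015).

[7] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994.

[8] H. Rauhut, R. Ward, Interpolation via weighted ℓ₁ minimization, Appl. Comput. Harmon. Anal. 40 (2016).

[9] B. Adcock, Infinite-dimensional compressed sensing and function interpolation, Found. Comput. Math. 18 (2018); arXiv:1509.06073.

[10] A. Chkifa, N. Dexter, H. Tran, C. Webster, Polynomial approximation via compressed sensing of high-dimensional functions on lower sets, Math. Comp. 87 (2018).

[11] B. Adcock, Infinite-dimensional ℓ¹ minimization and function approximation from pointwise data, arXiv:1503.02352.

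[12] A. Flinth, Optimal choice of weights for sparse recovery with prior information, arXiv:1506.09054.

[13] G. Lecué, S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017); arXiv:1401.2188.

[14] S. Dirksen, G. Lecué, H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[15] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010).

[16] A. Juditsky, A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via ℓ₁ minimization, Math. Program. 127 (2011).

[17] B. Efron, R. Thisted, Estimating the number of unseen species: how many words did Shakespeare know?, Biometrika 63 (1976).

[18] A. Orlitsky, A. T. Suresh, Y. Wu, Optimal prediction of the number of unseen species, Proc. Natl. Acad. Sci. USA 113 (2016).

[19] A. Belloni, D. Chen, V. Chernozhukov, C. Hansen, Sparse models and methods for optimal instruments with an application to eminent domain, Econometrica 80 (2012).

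[20] S. Mendelson, Column normalization of a random measurement matrix, arXiv:1702.06278.

[21] B. Bercu, A. Touati, Exponential inequalities for self-normalized martingales with applications, Ann. Appl. Probab. 18 (2008).
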